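# The Number of Binary Variables in MIP Relaxations of Analytic Constraints on a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, how many binary variables are needed to relax a system of constraints $y=f(x)$ over a box with error $\varepsilon$, for any fixed map $f$ that is real analytic near the box. The answer is $\rho\log_2(1/\varepsilon)+O(1)$, where $\rho$ is a rational number obtained from a covering linear program on the Taylor exponents of $f$. If $f$ is also semialgebraic, for instance polynomial, this number is attained by a mixed integer linear formulation with real coefficients and $O(\log(1/\varepsilon))$ variables and constraints in total.

We then show that a second order analysis can give the wrong answer. There is a pair of cubic constraints in five variables with $\rho=7/3$, although at every point its Hessians are linearly equivalent to those of a quadratic system with $\rho=2$. Moreover, every rational number in $[0,1)$ is the fractional part of $\rho$ for some pair of cubics. Finally, we prove that the nonlinear constraints of the polar AC optimal power flow formulation on a connected network with $|\mathcal B|\ge2$ buses have $\rho=|\mathcal B|-\frac12$.

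# Chapter 1. Introduction

## 1.1 Literature Review

### 1.1.1 Compact Relaxations of Nonlinear Constraints

A nonlinear program with bounded variables can be relaxed to a mixed integer program (MIP) by naming its nonlinear terms, $y=f(x)$, and enclosing the graph of $f$ in a union of polytopes. A union of $N$ polytopes has a mixed integer linear (MILP) formulation with $\lceil\log_2N\rceil$ binary variables [24], but the standard models spend continuous variables on every piece.

For some constraints the whole formulation can be made logarithmic. Beach, Hildebrand and Huchette [2] do this for quadratics. Gomez Abejon [13] adapts the construction of Ben-Tal and Nemirovski [3] to the conical surface, the sine and the helix, and applies it to AC optimal power flow (ACOPF). With $v$ binary variables, the errors obtained there are of order $4^{-v}$ or $2^{-v}$.

That thesis raises two questions. What is the best possible error for a given constraint? And which constraints admit formulations of logarithmic size, given that its folding method needs an affine symmetry?

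### 1.1.2 The Number of Pieces

For one function of $n$ variables with nonsingular Hessian, the relevant number of pieces is of order $\varepsilon^{-n/2}$, and the literature concentrates on the constant. See [15] for convex bodies and [1, 23] for quadratic and bilinear terms. The minimum number of pieces at a given tolerance is studied as an optimization problem in [9]. Lower bounds on the number of integer variables usually rest on the midpoint argument of Lubin, Vielma and Zadik [21].

Constraints in optimization models are often degenerate, because they are homogeneous, or linear in some variables once others are fixed. Long thin pieces can then reduce the exponent itself. We know of no earlier determination of the exponent for general polynomial systems.

### 1.1.3 Related Invariants

Our invariant is a form of Derksen's $G$-stable rank [7], which Jiang [19] extended to polynomials and ideals. The canonical filtration in Section 3.1 follows Kempf's theory of optimal destabilization [20]. Invariant theory has been used for related purposes in mesh adaptation [22] and harmonic analysis [14].

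For quadratic systems the invariant is half the noncommutative rank [10] of the Hessians. We recall seeing the half-rank formulas for quadratic systems and for one function of constant Hessian rank, with the corresponding lower bound for smooth maps, in unrefereed notes that we cannot cite precisely. We derive them in Section 4.1 and do not claim them as new.

## 1.2 Contributions

Let $f$ be a fixed map that is real analytic near a box. All constants may depend on $f$.

1. The least number of convex pieces in a relaxation of $y=f(x)$ with error $\varepsilon$ is $\Theta(\varepsilon^{-\rho})$, for an explicitly defined rational $\rho$ (Theorem 3.1). For non-affine $f$, the best error with $v$ binary variables is therefore $\Theta(2^{-v/\rho})$.
2. If $f$ is also semialgebraic, the optimal number of binary variables is attained, up to an additive constant, by a MILP with real coefficients and logarithmic total size (Theorem 3.6). No symmetry is needed.
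3. For pairs of cubic constraints, $\rho$ can depend on third derivatives and can have any rational fractional part (Theorems 4.3 and 4.4).
4. The helix with variable radius has $\rho=1$, so the error $2^{-v}$ proved for it in [13] cannot be improved to $4^{-v}$. The polar ACOPF constraints on a connected network have $\rho=|\mathcal B|-\frac12$ (Theorem 4.5).

## 1.3 Outline

Chapter 2 fixes the model and states the classical results we use. Chapter 3 defines $\rho$, constructs the relaxations and proves that they are optimal. Chapter 4 computes $\rho$ for several families, including ACOPF. Chapter 5 discusses limitations and open questions.

# Chapter 2. Preliminaries

## 2.1 Relaxations and Disjunctions

After an affine change of variables, the domain is $I=[0,1]^n$. The map $f:U\to\mathbb R^m$ is real analytic on an open box $U\supset I$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

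**Definition 2.1.** A set $X$ is an *$\varepsilon$-relaxation* of $y=f(x)$ if
$$\{(x,f(x)):x\in I\}\subseteq X\subseteq\{(x,y):x\in I,\ \|y-f(x)\|\le\varepsilon\}.$$
We denote by $N(\varepsilon)$ the least number of convex sets whose union is an $\varepsilon$-relaxation.

Consider a formulation with $v$ binary variables, or $v$ two-term disjunctions, and any number of continuous variables and convex constraints. Its projection is a union of at most $2^v$ convex sets, so it can only be an $\varepsilon$-relaxation if $v\ge\log_2N(\varepsilon)$.

The *size* of a MILP is its number of variables plus its number of constraints. As in [13], coefficients are real numbers.

If $\beta\in\{0,1\}$ and $|t|\le M$, then $s=\beta t$ is equivalent to the linear constraints [12]
$$|s|\le M\beta,\qquad |s-t|\le M(1-\beta).\tag{2.1}$$

## 2.2 Tools from Geometry

We use the area formula, the degree modulo 2, and the fact that an analytic function on $U$ that is not identically zero vanishes only on a null set. We also need the following results.

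**(T1) Power laws [8].** Let $\varphi:(0,1]\to(0,\infty)$ be defined by a first-order formula involving polynomials and analytic functions restricted to compact boxes. Then $\varphi(\varepsilon)=(c+o(1))\varepsilon^\gamma$ as $\varepsilon\to0$, for some $c>0$ and some rational $\gamma$.

**(T2) Semialgebraic sets [5].** A set defined by a first-order formula involving semialgebraic sets is a Boolean combination of conditions $P>0$, with $P$ polynomial. The finite fibers of a semialgebraic map have bounded cardinality.

**(T3) Complex varieties [16].** Let $Y$ be a projective variety, $\mathcal V$ an irreducible affine variety, and $Z\subseteq\mathcal V\times Y$ a Zariski closed set. Then the projection of $Z$ to $\mathcal V$ is Zariski closed. If the fibers of $Z$ are single points over a Zariski dense set, then over some nonempty Zariski open set $Z$ is the graph of a regular map.

**(T4) Resolution of bounded quotients.** Let $a\not\equiv0$ and $a_1,\dots,a_k$ be analytic on $U$, with every $a_i/a$ bounded. Let $U'$ be an open box with compact closure in $U$. Then there are an $n$-dimensional analytic manifold $M$ and a proper analytic map $\pi:M\to U'$ such that:

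- $\pi^{-1}(\{a\ne0\})$ is dense in $M$ and is mapped diffeomorphically onto $U'\cap\{a\ne0\}$;
- every $(a_i/a)\circ\pi$ extends analytically to $M$.

This follows from Hironaka's principalization theorem [4], applied to the ideal $(a,a_1,\dots,a_k)$. After we divide the pulled-back functions by a local generator of that ideal, they have no common zero. Boundedness then forces the one coming from $a$ to be nonzero.

# Chapter 3. Weighted Constructions

## 3.1 Weighted Frames

Let $R_x(h)=f(x+h)-f(x)-Df(x)h$ be the nonlinear part of $f$ at $x$. For a basis $E=(e_1,\dots,e_n)$, expand
$$R_x(u_1e_1+\dots+u_ne_n)=\sum_{|\alpha|\ge2}c_\alpha(x,E)\,u^\alpha .$$
On a box with sides $\varepsilon^{w_j}$ along the vectors $e_j$, the monomial $u^\alpha$ has size $\varepsilon^{\langle w,\alpha\rangle}$. This suggests the following definition.

**Definition 3.1.** A *weighted frame* is a basis $E$ together with weights $w\in\mathbb R^n_{\ge0}$. It is *admissible at $x$* if
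$$c_\alpha(x,E)=0\quad\text{or}\quad\langle w,\alpha\rangle\ge1\qquad\text{for every }\alpha.\tag{3.1}$$
We define
$$\rho(x)=\min\Big\{\sum_jw_j:(E,w)\text{ is admissible at }x\Big\}.$$

For a fixed basis this is a covering linear program. The weights $w_j=\frac12$ are always admissible, so $\rho(x)\le n/2$.

**Theorem 3.1.** *Let $f$ be real analytic on a neighborhood of $I$. Then $\rho=\max_{x\in I}\rho(x)$ exists, is rational, and equals $\rho(x)$ for almost every $x$. There is a constant $C$ such that*
$$C^{-1}\varepsilon^{-\rho}\le N(\varepsilon)\le C\varepsilon^{-\rho}\qquad(0<\varepsilon\le1),$$
*and the upper bound is achieved with polytopes. Consequently, the least number of binary variables in an $\varepsilon$-relaxation is $\rho\log_2(1/\varepsilon)+O(1)$, both for linear and for convex formulations.*

The proof occupies Sections 3.1–3.3. Its last assertion follows from the bounds on $N(\varepsilon)$, Section 2.1 and [24].

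We begin by choosing the frames consistently, and for this we temporarily allow complex bases. A weighted frame defines a *filtration* $F_t=\operatorname{span}\{e_j:w_j\le t\}$, whose *type* is the list of weights in increasing order. Condition (3.1) is equivalent to
$$D^kf(x)[F_{t_1},\dots,F_{t_k}]=0\quad\text{whenever }k\ge2\text{ and }t_1+\dots+t_k<1.\tag{3.2}$$
Admissibility therefore depends only on the filtration, and by Gram–Schmidt we may take $E$ orthonormal. Note also that (3.1) is a closed condition on $(x,E,w)$.

**Lemma 3.2.** *Fix $x\in U$.*

*(a) Among the admissible complex filtrations that minimize $\sum w_j$, exactly one minimizes $\sum w_j^2$. This canonical filtration is real, and its weights are rational numbers with sum $\rho(x)$.*

*(b) Suppose $R_x(gh)=g'R_x(h)$, where $g$ and $g'$ are invertible matrices and $g$ is diagonal with distinct entries. Then $\rho(x)$ is attained in the coordinate basis.*

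**Proof.** (a) Admissible frames with $E$ unitary and $\sum w_j\le n/2$ form a nonempty compact set, so a minimizer exists.

Any two filtrations of a vector space have a common adapted basis. In such a basis, two minimizers are given by weight vectors $w$ and $w'$, and $(w+w')/2$ also satisfies (3.1). It has the same sum, and a smaller sum of squares unless $w=w'$. Hence the minimizer is unique. Since $f$ is real, the minimizer is fixed by complex conjugation, so it has a real basis.

In that basis, finitely many of the inequalities $\langle w,\alpha\rangle\ge1$ imply the rest when $w\ge0$, by Dickson's lemma. So $w$ is the point closest to the origin in the optimal face of a rational linear program, and it is rational.

(b) The matrix $g$ maps admissible filtrations to admissible filtrations of the same type, so it fixes the canonical one. Its invariant subspaces are spanned by coordinate vectors. $\square$

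**Proposition 3.3.** *There are a rational vector $w$ and mutually orthogonal analytic vector fields $b_1,\dots,b_n$ on $U$, none identically zero, such that:*

*(a) $\rho(x)\le\sum w_j$ for every $x\in U$, with equality almost everywhere;*

*(b) the basis $(b_j(x))$ with weights $w$ is admissible at every $x$ where no $b_j$ vanishes;*

*(c) the entries of the $b_j$ are polynomials in finitely many partial derivatives of $f$.*

**Proof.** The complex filtrations of a given type $w$ form a projective flag variety $Y_w$. Put $J_K(x)=(D^2f(x),\dots,D^Kf(x))$. Conditions (3.2) for $k\le K$ define a Zariski closed set $Z_{w,K}$ of pairs $(J,F)$ with $F\in Y_w$. As $K$ grows, the fibers over $J_K(x)$ form a decreasing sequence of subvarieties of $Y_w$. This sequence stabilizes at the set of admissible filtrations of type $w$.

Let $S_w$ be the set of points of $U$ at which some complex filtration of type $w$ is admissible. By (T3), it is the common zero set of a family of analytic functions. So it is either null or all of $U$. Remove from $U$ the null sets $S_w$ with $w$ rational, and call the remaining set $U_0$.

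The canonical type at any point of $U_0$ is rational, so it is the type of an admissible filtration at every point of $U$. Applying this to two points of $U_0$ in both orders, and using uniqueness, we see that they have the same canonical type. Call it $w$. Since $U_0$ is dense and admissibility is closed, every point of $U$ has a *real* admissible orthonormal frame with weights $w$. This proves (a).

At each $x\in U_0$ only one filtration of type $w$ is admissible. Hence there is a $K$ for which the fiber of $Z_{w,K}$ over $J_K(x)$ is a single point for a non-null set of points $x$. Let $\mathcal V$ be the complex Zariski closure of $J_K(U)$. It is irreducible, because analytic functions on $U$ form an integral domain. The image of any non-null set is Zariski dense in $\mathcal V$.

By (T3), there is a polynomial $p$, not identically zero on $\mathcal V$, such that over $\mathcal V\cap\{p\ne0\}$ the set $Z_{w,K}$ is the graph of a regular map $\psi$. Whenever $p(J_K(x))\neq0$, the real admissible filtration found above lies in the fiber, so it equals $\psi(J_K(x))$.

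Changing $p$, we may assume that $\psi$ takes values in one standard chart of $Y_w$. In that chart a filtration has a unique basis matrix that is block lower unitriangular after a fixed permutation of the rows. This matrix is real when the filtration is real. Its entries are polynomials in $J_K(x)$ divided by a power of $p(J_K(x))$.

Multiply the matrix by a sufficiently high power of $|p(J_K(x))|^2$, apply Gram–Schmidt without normalizing, and clear denominators. The resulting columns $b_j$ satisfy (c). They are nonzero and admissible on a dense set, and (b) follows by closedness. $\square$

This proves the statements about $\rho$ in Theorem 3.1, with $\rho=\sum w_j$.

## 3.2 Covering Construction

Every point is now the center of a box of volume about $\varepsilon^\rho$ on which $f$ is nearly affine. This alone does not give a cover by $O(\varepsilon^{-\rho})$ boxes. For example, every point outside the open unit ball of $\mathbb R^4$ lies on a tangent hyperplane. Yet slabs of width $\delta$ around tangent hyperplanes cover the sphere only if we use about $\delta^{-3/2}$ of them, rather than $\delta^{-1}$. We use a degree argument to exclude this behavior, even near points where the frames are singular.

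Let $\Pi_j=b_jb_j^T/|b_j|^2$ be the orthogonal projection onto $b_j$. Fix a compact box $I^+\subset U$ that contains $I$ in its interior. Let $G\subset\mathbb R^d$, with $d=n+n^3$, be the part lying over $I^+$ of the closure of
$$\{(x,\Pi_1(x),\dots,\Pi_n(x)):\text{no }b_j(x)\text{ vanishes}\}.$$
Given spacings $\delta_j$ and offsets $o_j$, the $j$-th *grid* is the subdivision of $\mathbb R^d$ into cubes by the *walls* on which some coordinate lies in $o_j+\delta_j\mathbb Z$. Let $\Lambda$ be the set of points of $G$ that lie on a wall of each of the $n$ grids.

**Theorem 3.4.** *There are constants $c,L,C>0$ with the following property. For all $\delta_1,\dots,\delta_n\in(0,c]$, the offsets can be chosen so that:*

*(a) $|\Lambda|\le C/(\delta_1\cdots\delta_n)$;*

*(b) for every $q\in I$, some $(x,\Pi_1,\dots,\Pi_n)\in\Lambda$ satisfies $|\Pi_j(q-x)|\le L\delta_j$ for all $j$.*

**Proof.** Apply (T4) with $U'\supset I^+$ to the function $a=\prod|b_j|^2$ and the entries of the matrices $a\Pi_j$. We obtain an analytic map $\Phi=(\pi,\Pi_1,\dots,\Pi_n):M\to\mathbb R^d$. By density, the $\Pi_j(t)$ are mutually orthogonal projections of rank one at every $t\in M$. The set $M^+=\pi^{-1}(I^+)$ is compact, and $\Phi(M^+)=G$.

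(a) Fix coordinates $i_1,\dots,i_n$ and put $\Psi=(\Phi_{i_1},\dots,\Phi_{i_n})$. Choose the offsets independently, with $o_j$ uniform in $[0,\delta_j)$. The expected number of $t\in M^+$ with $\Psi(t)\in\prod_j(o_j+\delta_j\mathbb Z)$ is
$$\frac1{\delta_1\cdots\delta_n}\int_{\mathbb R^n}\#\big(M^+\cap\Psi^{-1}(y)\big)\,dy .$$
By the area formula, the integral is a finite constant. Summing over the $d^n$ choices of coordinates proves (a) for some offsets.

(b) Fix $q\in I$ and put $g_j(t)=\Pi_j(t)(q-\pi(t))$, so that $\sum_jg_j=q-\pi$. Both $g_j$ and $\Pi_j$ are polynomial functions of $\Phi$. So there is an $L$, independent of $q$, such that each of them varies by at most $L\delta_j$ on $M_Q=M^+\cap\Phi^{-1}(Q)$, for every closed cube $Q$ of the $j$-th grid. Here we use the Euclidean norm and the operator norm. Take $c<1/L$.

On each nonempty $M_Q$ we choose a continuous unit vector $e_Q(t)$ in the range of $\Pi_j(t)$, as follows.

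- If $|g_j|>L\delta_j$ somewhere on $M_Q$, then $g_j$ has no zero there, and we set $e_Q=g_j/|g_j|$.
- Otherwise, fix $t_0\in M_Q$ and a unit vector $e$ in the range of $\Pi_j(t_0)$, and normalize $\Pi_j(t)e$. This vector is nonzero because $L\delta_j<1$.

Let $d_j(t)\le\delta_j$ be the distance from $\Phi(t)$ to the walls of the $j$-th grid. On $M_Q$ define
$$\sigma_j=\max\{0,|g_j|-L\delta_j\}\,e_Q+d_j\,e_Q.\tag{3.3}$$
The first term is $g_j$ shortened by $L\delta_j$, or zero, and it does not depend on $Q$. The second term vanishes on the walls. Hence $\sigma_j$ is well defined and continuous on $M^+$, and $|\sigma_j-g_j|\le(L+1)\delta_j$.

Put $\sigma=\sum_j\sigma_j$ and $\Omega=\pi^{-1}(\operatorname{int}I^+)$. The map $\pi$ sends $\partial\Omega$ into $\partial I^+$, and almost every point of $\operatorname{int}I^+$ is a regular value with exactly one preimage. So $q-\pi$ has degree 1 modulo 2 on $\Omega$ at the value $0$.

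Decrease $c$ so that $n(L+1)c<\operatorname{dist}(I,\partial I^+)$. Then the linear homotopy from $q-\pi$ to $\sigma$ has no zero on $\partial\Omega$. Therefore $\sigma(t)=0$ for some $t\in\Omega$.

The vectors $\sigma_j(t)$ are mutually orthogonal, so they all vanish. By (3.3), $d_j(t)=0$ and $|g_j(t)|\le L\delta_j$ for every $j$. Thus $\Phi(t)$ is the required point of $\Lambda$. $\square$

**Proof of the upper bound in Theorem 3.1.** For a point $(x,\Pi_1,\dots,\Pi_n)\in G$, let $e_j$ be a unit vector in the range of $\Pi_j$. By Proposition 3.3(b) and closedness, $(E,w)$ is admissible at $x$.

Cauchy's estimates give $\|c_\alpha(x,E)\|\le C_1^{|\alpha|}$, uniformly over $x\in I^+$ and orthonormal $E$. So for a sufficiently small constant $\tau>0$,
$$|u_j|\le\tau\varepsilon^{w_j}\ \ \forall j\quad\Longrightarrow\quad\|R_x(Eu)\|\le\varepsilon\sum_{|\alpha|\ge2}(C_1\tau)^{|\alpha|}\le\frac\varepsilon2.\tag{3.4}$$

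Apply Theorem 3.4 with $\delta_j=\min\{c,\tau/L\}\,\varepsilon^{w_j}$. The boxes $B=\{x+Eu:|u_j|\le\tau\varepsilon^{w_j}\}$ given by the points of $\Lambda$ cover $I$, and there are $O(\varepsilon^{-\rho})$ of them. By (3.4), the polytopes
$$\{(x',y):x'\in B\cap I,\ \|y-f(x)-Df(x)(x'-x)\|\le\varepsilon/2\}$$
form an $\varepsilon$-relaxation. $\square$

## 3.3 Optimality

Let $\Delta=\{u\ge0:\sum u_j\le1\}$. For $x\in I$ and a matrix $T$ whose columns satisfy $x+T_j\in I$, define the interpolation error
$$g_T(u)=f(x+Tu)-f(x)-\sum_ju_j\big(f(x+T_j)-f(x)\big),\qquad u\in\Delta .$$
Let $\varphi_x(\varepsilon)$ be the largest value of $|\det T|$ among these matrices subject to $\|g_T\|\le\varepsilon$ on $\Delta$.

**Lemma 3.5.** *For each $x\in I$ there is a constant $C_x$ such that $\varphi_x(\varepsilon)\le C_x\varepsilon^{\rho(x)}$ for $0<\varepsilon\le1$.*

**Proof.** The function $\varphi_x$ is positive and bounded. By (T1), $\varphi_x(\varepsilon)=(c+o(1))\varepsilon^\gamma$, so it suffices to show that $\gamma\ge\rho(x)$.

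Take $\varepsilon_k\to0$ and maximizers with singular value decompositions $T_k=E_k\operatorname{diag}(s_k)O_k$. The singular values are bounded above, and their product is $\varepsilon_k^{\gamma+o(1)}$. Along a subsequence, $E_k\to E$ and $s_{k,j}=\varepsilon_k^{w_j+o(1)}$, where $w\ge0$ and $\sum w_j=\gamma$. We show that $(E,w)$ is admissible.

Fix integers $K>\ell\ge2$. The derivatives of order $K$ of $g_{T_k}$ are bounded on $\Delta$, uniformly in $k$. So its Taylor polynomial of degree $K-1$ at $0$ is $O(\varepsilon_k)$ on $\varepsilon_k^{1/K}\Delta$. By equivalence of norms on polynomials of bounded degree, its coefficients of degree $\ell$ are $O(\varepsilon_k^{1-\ell/K})$.

These are the coefficients of degree $\ell$ of $R_x(T_ku)$, and the bound is preserved by the orthogonal substitution $u\mapsto O_k^{-1}u$. Hence
$$\|c_\alpha(x,E_k)\|\,\varepsilon_k^{\langle w,\alpha\rangle+o(1)}=O(\varepsilon_k^{1-\ell/K})\qquad(|\alpha|=\ell).$$
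If $c_\alpha(x,E)\ne0$, this forces $\langle w,\alpha\rangle\ge1-\ell/K$. Letting $K\to\infty$ gives (3.1). $\square$

**Proof of the lower bound in Theorem 3.1.** Since $\rho(x)=\rho$ almost everywhere, there is a constant $C$ for which
$$Y=\{x\in I:\varphi_x(\varepsilon)\le C\varepsilon^\rho\text{ for all }\varepsilon\in(0,1]\}$$
has positive outer measure.

Let $P$ be a convex piece of an $\varepsilon$-relaxation, which we may take to be closed, and let $X_P=\{x\in I:(x,f(x))\in P\}$. Suppose that $X_P$ contains a point $x\in Y$. Choose $T$ with all $x+T_j\in X_P$ so as to maximize $|\det T|$. Convexity of $P$ gives $\|g_T\|\le\varepsilon$ on $\Delta$, so $|\det T|\le C\varepsilon^\rho$.

If $\det T=0$, then $X_P$ lies in a hyperplane. Otherwise, Cramer's rule and maximality give $X_P\subseteq x+T[-1,1]^n$. In both cases $X_P$ has volume at most $2^nC\varepsilon^\rho$. These sets cover $Y$, so there are $\Omega(\varepsilon^{-\rho})$ of them. $\square$

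## 3.4 MILP Formulations

**Theorem 3.6.** *Let $f$ be real analytic and semialgebraic on a neighborhood of $I$. For $0<\varepsilon\le\frac12$, the constraint $y=f(x)$ has an $\varepsilon$-relaxation given by a MILP with real coefficients, $\rho\log_2(1/\varepsilon)+O(1)$ binary variables, and size $O(\log(1/\varepsilon))$.*

The binary variables will name a point of $\Lambda$. The remaining constraints must compute that point without further integer variables.

A *program* with input $z\in\{0,1\}^v$ and $s$ nodes is a recursion
$$\xi_i=\max\Big\{0,\ \sum_{j<i}W_{ij}\xi_j+(Az+a)_i\Big\},\qquad i=1,\dots,s.\tag{3.5}$$
A *quantity* of the program is an affine function of $(z,\xi)$. The next lemma is an application of linear programming duality. See [18] for a related link between such recursions and linear programs.

**Lemma 3.7.** *The set of pairs $(z,\xi)$ satisfying (3.5) has a MILP formulation of size $O(v+s)$ whose only integer variables are $z$.*

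**Proof.** Define $\kappa_i=1+2\sum_{j>i}|W_{ji}|\kappa_j$ for $i=s,\dots,1$. Write $\bar\xi=\xi-W\xi-Az-a$, and impose
$$\xi,\bar\xi,\lambda,\mu\ge0,\qquad\lambda+\mu\ge\mathbf 1,\qquad\lambda+\mu-W^T\lambda=\kappa,\qquad\kappa^T\xi=\lambda^T(Az+a).$$
The two equations give $\mu^T\xi+\lambda^T\bar\xi=0$. Since $\lambda_i+\mu_i>0$, either $\xi_i=0$ or $\bar\xi_i=0$. Together with nonnegativity, this is (3.5).

Conversely, suppose (3.5) holds. For $i=s,\dots,1$, put $t_i=\kappa_i+\sum_{j>i}W_{ji}\lambda_j$. Set $(\lambda_i,\mu_i)=(t_i,0)$ if $\bar\xi_i=0$, and $(\lambda_i,\mu_i)=(0,t_i)$ otherwise. By induction $1\le t_i\le2\kappa_i$, and all the constraints hold.

We may therefore add the bounds $\lambda\le2\kappa$. The only nonlinear terms are the $v$ products $z_k(A^T\lambda)_k$, which (2.1) models exactly. $\square$

**Lemma 3.8.** *Fix a semialgebraic function $\phi:\mathbb R^k\to[0,1)$. For every affine map $z\mapsto y(z)\in\mathbb R^k$, the first $b$ binary digits of $\phi(y(z))$ are quantities of a program with $O(v+b)$ nodes. The constant depends only on $\phi$.*

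**Proof.** Every quantity takes finitely many values. If $t$ is a quantity, $\beta$ is a quantity with values in $\{0,1\}$, and $M$ is large enough, then
$$\beta t=\max\{0,t+M(2\beta-1)\}-M\beta,\qquad\mathbf 1[t>0]=\max\{0,Mt\}-\max\{0,Mt-1\}.$$
Thus products by a bit, sign tests and Boolean operations each cost $O(1)$ nodes. Multiplying a quantity by a coordinate of $y(z)$ costs $O(v)$ nodes.

By (T2), the condition $\phi(y)\ge t$ is a fixed Boolean combination of conditions $P(y,t)>0$. We run bisection on $t$, starting from $t=0$. For each $P$ we store the coefficients of the univariate polynomial $P(y,t+\cdot)$. Their initial values are fixed polynomials in $y$, so they cost $O(v)$ nodes.

At step $j$, the coefficients of $P(y,t+2^{-j}+\cdot)$ are linear functions of the stored ones. The signs of their constant terms determine the digit $\beta_j=\mathbf 1[\phi(y)\ge t+2^{-j}]$. We replace each stored coefficient $p$ by $p+\beta_j(p'-p)$, where $p'$ is its shifted value. Each step costs $O(1)$ nodes. $\square$

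This is the classical Ruffini–Horner method. In the language of [13], we fold the coefficient vector of a polynomial, on which translations always act linearly.

**Proof of Theorem 3.6.** By Proposition 3.3(c) and (T2), the set $G$ is semialgebraic. Take the spacings $\delta_j$ and the finite set $\Lambda$ from the proof of the upper bound. A point of $\Lambda$ is specified by:

- coordinates $i_1,\dots,i_n$;
- values $y_j\in o_j+\delta_j\mathbb Z$, from a bounded range;
- its lexicographic rank $l$ among the points of $G$ whose $i_j$-th coordinate is $y_j$ for every $j$.

The last set is contained in $\Lambda$, so it is finite, and (T2) bounds $l$ by a constant. Hence $(i,y,l)$ can be written as an affine function of
$$v=\sum_j\log_2(1/\delta_j)+O(1)=\rho\log_2(1/\varepsilon)+O(1)$$
binary variables.

Send each real triple $(i,y,l)$ to the $l$-th point of the corresponding subset of $G$. If the indices are invalid, or that subset is infinite or has fewer than $l$ points, send it to a fixed point of $G$. This map is semialgebraic and does not depend on $\varepsilon$.

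For the resulting point of $G$, choose each $e_j$ with its first nonzero entry positive. Then $p_0=(x,f(x))$ and $p_j=(e_j,Df(x)e_j)$ are bounded semialgebraic functions of $(i,y,l)$. After rescaling their entries to $[0,1)$, Lemmas 3.7 and 3.8 provide $\log_2(1/\varepsilon)+O(1)$ digits of each entry, in size $O(\log(1/\varepsilon))$. Call the resulting approximations $\tilde p_j$, and impose
$$(x',y')=\tilde p_0+\sum_{j=1}^nu_j\tilde p_j+\eta,\qquad|u_j|\le\tau\varepsilon^{w_j},\qquad\|\eta\|\le\varepsilon,\qquad x'\in I.\tag{3.6}$$
The digits equal $0$ or $1$ in every feasible solution, so (2.1) models their products with the $u_j$.

We take enough digits that rounding changes the right side of (3.6) by at most $\varepsilon/2$. By (3.4), the set (3.6) contains the graph over $B\cap I$. Each of its points is also within $2\varepsilon$ of the graph over $B$. Since $f$ is Lipschitz near $I^+$, we obtain an $O(\varepsilon)$-relaxation. Dividing $\varepsilon$ by a constant finishes the proof. $\square$

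# Chapter 4. Computing the Exponent

## 4.1 Second Order Bounds

Define
$$r(x)=\min\{\operatorname{codim}Y+\operatorname{codim}Z:D^2f(x)[Y,Z]=0\},\qquad r=\max_{x\in I}r(x),$$
where $Y$ and $Z$ range over subspaces of $\mathbb R^n$. The number $r(x)$ is the noncommutative rank of the span of the Hessians of the components of $f$ [10]. For rational matrices it can be computed in polynomial time [11]. It is at least the rank of any matrix in that span, and for $m=1$ it is the rank of the Hessian.

**Theorem 4.1.** *For every $f$ that is real analytic near $I$,*
$$\frac r2\le\rho\le\frac n3+\frac r6.$$
*In particular, $\rho=n/2$ if and only if $r=n$. If $f$ is quadratic, or if $m=1$, then $\rho=r/2$.*

**Proof.** Let $(E,w)$ be admissible at $x$, and let $0<t<1$. The subspaces $Y=\operatorname{span}\{e_j:w_j<t\}$ and $Z=\operatorname{span}\{e_j:w_j\le1-t\}$ satisfy $D^2f(x)[Y,Z]=0$. Hence
$$r(x)\le\#\{j:w_j\ge t\}+\#\{j:w_j>1-t\}.$$
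Integrating over $t$ gives $r(x)\le2\sum w_j$.

Conversely, take optimal $Y,Z$ and a basis adapted to both. Put $w_j=\frac12\big(\mathbf 1[e_j\notin Y]+\mathbf 1[e_j\notin Z]\big)$, so that $\sum w_j=r(x)/2$. If $D^2f(x)[e_i,e_j]\ne0$, then $e_i\notin Y$ or $e_j\notin Z$, and the same holds with $i$ and $j$ exchanged. So $w_i+w_j\ge1$.

These weights are admissible if $f$ is quadratic. In general, the weights $(1+w_j)/3$ cover the quadratic terms and all terms of higher degree, and their sum is $n/3+r(x)/6$.

Finally, let $m=1$. Choose $x$ with $\rho(x)=\rho$ such that the Hessian has constant rank $r$ near $x$. A classical result [17] says that $Df$ is then locally constant along $x+\ker D^2f(x)$. So every monomial of $R_x$ has degree at least two in the coordinates complementary to the kernel. Weights $0$ on the kernel and $\frac12$ on a complement are admissible. $\square$

**Corollary 4.2.** *No non-affine analytic constraint on a box has relaxations with $v$ binary variables and error $o(4^{-v})$. The optimal error is $\Theta(4^{-v})$ for the sine, and for $\sqrt{x_1^2+x_2^2}$ on a box avoiding the origin. It is $\Theta(2^{-v})$ for the helix with variable radius, $f(t,\alpha)=(t\cos\alpha,t\sin\alpha)$.*

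**Proof.** A non-affine map has $r\ge1$. The first two examples have $m=r=1$. The Hessian of $t\sin\alpha$ has determinant $-\cos^2\alpha$, so the helix has $r=n=2$. $\square$

**Remark 4.1.** For quadratic $f$, with quadratic part $Q$, the lower bound also holds for $v$ general integer variables. Following [21], choose a feasible solution above each point of the graph, and group the points by the parities of its integer variables. Points $x,x'$ in the same class have a feasible midpoint, so $\|Q(x-x')\|\le4\varepsilon$. For convex combinations,
$$\sum\lambda_if(x_i)-f\Big(\sum\lambda_ix_i\Big)=\sum_{i<j}\lambda_i\lambda_jQ(x_i-x_j).$$
Taking the convex hull of each class therefore gives $N(2\varepsilon)\le2^v$.

## 4.2 Cubic Constraints

One might expect $\rho=r/2$ in general, since a cubic term produces quadratic terms as soon as the base point moves. However, those terms can be absorbed by a linear change of variables. The mechanism is Cramer's rule in the plane:
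$$\det(x,x')\,c=\det(c,x')\,x+\det(x,c)\,x'\qquad(x,x',c\in\mathbb R^2).\tag{4.1}$$

Let $H$ be a set of ordered triples of indices, let $u_i$ be scalar variables, and let $x_i\in\mathbb R^2$ depend linearly on the remaining variables. Consider the pair of cubics
$$f=\sum_iu_ix_i+\sum_{(i,j,l)\in H}\det(x_i,x_j)\,x_l.\tag{4.2}$$
Its nonlinear part at a point $(\bar x,\bar u)$ is $f$ plus the terms
$$\big(\det(\bar x_i,x_j)+\det(x_i,\bar x_j)\big)x_l+\det(x_i,x_j)\,\bar x_l,\qquad(i,j,l)\in H.$$
By (4.1), these add up to $\sum_i\ell_i(x)x_i$ for some linear forms $\ell_i$. Hence
$$R_{(\bar x,\bar u)}(x,u)=f(x,u+\ell(x)).\tag{4.3}$$
The nonlinear parts at all points are thus linearly equivalent, and $\rho=\rho(0)$.

**Theorem 4.3.** *The system*
$$\begin{aligned}y_1&=z_0u_1+z_1u_2+z_0(z_0z_2-z_1^2),\\ y_2&=z_1u_1+z_2u_2+z_1(z_0z_2-z_1^2)\end{aligned}$$
*has $\rho=7/3$. At every point, its Hessians agree up to a linear change of variables with those of its quadratic part, which has $\rho=2$.*

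**Proof.** This is (4.2) with $x_1=(z_0,z_1)$, $x_2=(z_1,z_2)$ and $H=\{(1,2,1)\}$. Equation (4.3) gives the statement about Hessians and lets us work at the origin.

Scaling $(z_0,z_1,z_2,u_1,u_2)$ by $(2,6,18,36,12)$ multiplies $y_1$ by $72$ and $y_2$ by $216$. By Lemma 3.2(b), we may use the coordinate basis. The monomials $z_0u_1$, $z_2u_2$ and $z_1^3$ involve disjoint variables, so they force a total weight of at least $1+1+\frac13$. Weights $\frac13$ on each $z_i$ and $\frac23$ on each $u_i$ attain this value.

The quadratic part has the same symmetry. For it, the first two monomials force a total weight of $2$, which is attained by weights $0$ on the $z_i$ and $1$ on the $u_i$. $\square$

Here $n=5$ and $r=4$, so the upper bound in Theorem 4.1 is attained with $r<n$.

**Theorem 4.4.** *Every rational number in $[0,1)$ is the fractional part of $\rho$ for some pair of cubic polynomials with integer coefficients.*

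**Proof.** Fix $p\ge2$. Consider the hypergraph with vertices $h$, $s_1,\dots,s_p$, $t_1,\dots,t_p$, $o_1,\dots,o_{p-1}$ and edges
$$(h,s_k,t_k)\quad(1\le k\le p),\qquad(t_k,s_{k+1},o_k)\quad(1\le k<p).$$
Give the vertices $h,s_k,t_k,o_k$ the values $\frac1p,\frac{k-1}p,1-\frac kp,0$, respectively. This is a fractional vertex cover. Give the two kinds of edges the values $\frac1p$ and $1-\frac1p$. This is a fractional matching. Both have total $p-1+\frac1p$, so both are optimal.

Let $H$ consist of $\nu\ge1$ disjoint copies of this hypergraph, with vertex set $V$. Its fractional covering number is $\tau^*=\nu(p-1+\frac1p)$. Define $f$ by (4.2), with independent variables $x_i\in\mathbb R^2$ and $u_i\in\mathbb R$ for $i\in V$. We claim that $\rho=|V|+\tau^*$.

Consider real numbers $\chi_i$ whose sum on every edge is zero. In each copy, $\chi_h$ and the $\chi_{s_k}$ are free, while
$$\chi_{t_k}=-\chi_h-\chi_{s_k},\qquad\chi_{o_k}=\chi_h+\chi_{s_k}-\chi_{s_{k+1}}.$$
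So the $\chi_i$ can be chosen distinct. Scaling $x_{i,1},x_{i,2},u_i$ by $e^{\chi_i+\zeta},e^{\chi_i-\zeta},e^{-\chi_i}$ multiplies the components of $f$ by $e^{\pm\zeta}$. For large $\zeta$ all these factors are distinct, so Lemma 3.2(b) applies at the origin.

Given admissible weights in the coordinate basis, let $a_i$ be the mean weight of the two entries of $x_i$, and let $b_i$ be the weight of $u_i$. Averaging over the monomials of each term of (4.2) gives $a_i+b_i\ge1$ for every vertex and $a_i+a_j+a_l\ge1$ for every edge. Hence
$$\sum_i(2a_i+b_i)\ge|V|+\sum_ia_i\ge|V|+\tau^*.$$
Equality holds if $a$ is the optimal cover above, both entries of $x_i$ have weight $a_i$, and $b_i=1-a_i$. Thus $\rho\equiv\nu/p\pmod1$. $\square$

That fractional covering numbers of hypergraphs of rank three have arbitrary rational fractional parts is due to Chung, Füredi, Garey and Graham [6]. We used an explicit family in order to have the symmetry required by Lemma 3.2(b).

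## 4.3 Optimal Power Flow

Let $(\mathcal B,\mathcal L)$ be a connected network with at least two buses. The nonlinear constraints of the polar formulation used in [13] are
$$c_{ij}+\mathrm i\,s_{ij}=\sqrt{c_{ii}c_{jj}}\;e^{\mathrm i(\theta_j-\theta_i)}\qquad\forall(i,j)\in\mathcal L.\tag{4.4}$$
We fix $\theta_1=0$. The other angles and the squared voltage magnitudes $c_{ii}>0$ range over compact intervals of positive length, so $n=2|\mathcal B|-1$. As in [13], we relax (4.4) before imposing the power balance equations and operating limits.

**Theorem 4.5.** *Under these assumptions, system (4.4) has $\rho=|\mathcal B|-\frac12$. For $0<\varepsilon\le\frac12$, it has a MILP $\varepsilon$-relaxation with*
$$\big(|\mathcal B|-\tfrac12\big)\log_2(1/\varepsilon)+O(|\mathcal B|)$$
*binary variables and size $O(|\mathcal L|\log(1/\varepsilon))$. The constants in this construction depend only on the variable bounds.*

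**Proof.** Expand (4.4) at $c_{ii}=1$, $\theta_i=0$, with increments $\xi_i$ and $\eta_i$, where $\eta_1=0$. The quadratic parts of $c_{ij}$ and $s_{ij}$ are
$$-\tfrac18(\xi_i-\xi_j)^2-\tfrac12(\eta_j-\eta_i)^2\qquad\text{and}\qquad\tfrac12(\xi_i+\xi_j)(\eta_j-\eta_i).$$
By connectivity, the Hessian $A$ of $-\sum_{\mathcal L}c_{ij}$ is positive semidefinite, with kernel spanned by $k=(\mathbf 1,0)$. The Hessian $A'$ of any one $s_{ij}$ satisfies $k^TA'k=0$ and $A'k\ne0$.

For small $t\ne0$, the form $A+tA'$ is positive definite on $k^\perp$, and the Schur complement of that block is negative. So $A+tA'$ is nonsingular. By analyticity, the same combination of Hessians is nonsingular almost everywhere in the region where all $c_{ii}>0$. Thus $r=n$, and Theorem 4.1 gives $\rho=n/2$.

For the formulation, we apply the folding method of [13] to buses. For each bus $i$ and each $a\in\mathbb R$, the following affine maps preserve (4.4).

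- Multiply $c_{ii}$ by $e^a$, and multiply the pair $(c,s)$ of each incident line by $e^{a/2}$.
- For $i\ne1$, add $a$ to $\theta_i$, and rotate the pair $(c,s)$ of each incident line by $\pm a$, according to its orientation.

Start with the polytope in which $c_{ii}\in[1,e^h]$, $\theta_i\in[0,h]$, and every line variable is within $C_0h^2$ of its linearization. For an absolute constant $C_0$ and $h\le1$, this is an $O(h^2)$-relaxation over that cell. Use the maps above to move the cell to the lower corner of the box.

Next apply each of the $n$ maps with $a=h,2h,4h,\dots$, each application being switched on or off by its own binary variable. After $\log_2(1/h)+O(1)$ steps per map, the cells cover the box, and we intersect with it.

A step at bus $i$ changes $1+2\deg(i)$ coordinates, so by (2.1) it has size $O(\deg(i))$. The residual of each equation (4.4) is multiplied by a factor of bounded modulus in total. Taking $h$ to be a small constant times $\sqrt\varepsilon$ finishes the proof. $\square$

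The formulation in [13] uses one helix and one conical surface per line. With the error bounds proved there, this takes $\frac32|\mathcal L|\log_2(1/\varepsilon)$ binary variables to leading order. By Theorem 4.5, that coefficient is optimal for a single line and for no larger connected network.

# Chapter 5. Conclusions and Future Work

For analytic constraints $y=f(x)$ on a box, one rational number determines how many binary variables each additional bit of accuracy costs. If the constraints are also semialgebraic, restricting the formulation to logarithmic size adds only a constant number of binary variables. The Hessians decide whether a uniform grid has the optimal order. When it does not, higher derivatives can affect how much is saved.

These results are asymptotic. The constants in Chapter 3 are not explicit, and the coefficients in Theorem 3.6 can be very large. We make no claim about the strength of its linear relaxation or its performance in a solver. Our lower bounds concern the whole graph of $f$, and a one-sided constraint or a fixed objective may need fewer pieces.

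We leave three questions open.

1. Can general integer variables achieve a smaller leading coefficient than binary variables? Remark 4.1 rules this out for quadratic systems.
2. Do derivatives of order four or higher ever affect $\rho$?
3. What is the exponent for arbitrary compact semialgebraic sets? Our covering argument does not apply to curved boundaries or singular points.
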